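# A SHORT PROOF OF THE LITTLE-o RATES OF ALTERNATING MINIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Cheng proved that exact, linearized, and half-linearized alternating minimization converge at the rate $o(1/k)$ on two-block convex problems satisfying an error bound. We give a short, self-contained proof of this result. Their abstract rate theorem follows from one chain of inequalities, which even gives a geometric rate. Its application to all the schemes follows from one estimate for a linearized iteration, made at the point between the two block updates. An appendix shows that the little-o rate also holds without the error bound.

**Keywords.** Alternating minimization, little-o rate, linear convergence, quadratic growth.

**AMS subject classifications.** 90C25, 90C30, 65K05.

## 1. Introduction

We study the convex problem

$$\min_{y\in\mathbb R^{N_1},\,z\in\mathbb R^{N_2}}\ \Phi(y,z)=f(y)+H(y,z)+g(z),\tag{1.1}$$

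in which the coupling term $H$ is smooth, while $f$ and $g$ can be nonsmooth and can encode constraints.

Alternating Minimization (AM) minimizes $\Phi$ exactly in $y$ and then in $z$. Beck [1] proved that its rate is $O(1/k)$. Proximal Alternating Linearized Minimization (PALM) [4] replaces both minimizations by proximal gradient steps, and has the same rate [11, 14]. Linearizing only one block gives the two half-linearized schemes (HPALM) of [12], the first of which also appears in [14].

Sun and Cheng [12] improved these rates under a quadratic error bound. Write $\Phi^*$ for the optimal value and $\chi^*$ for the solution set. Their main theorem [12, Theorem 3.1] says that if the level sets are compact, the error bound holds on the initial level set, and

$$\Phi(x^k)-\Phi(x^{k+1})\ge\frac{\pi}{\operatorname{dist}^2(x^{k+\tau},\chi^*)}\big(\Phi(x^{k+1})-\Phi^*\big)^2\tag{1.2}$$

for some $\pi>0$ and some integer $\tau$, then $\Phi(x^k)-\Phi^*=o(1/k)$. The proof obtains $O(1/k)$ from a recursion lemma of [1, 2] and refines it with a summability lemma of Davis and Yin [6]. Eight further lemmas, two per scheme, lead to the rates of AM, PALM, and HPALM.

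Linear rates under such error bounds are known for some of the schemes. The closest work is that of Both [5], who gives a short direct proof for AM. Zhang [13] treats PALM through a group of equivalent error bound conditions. The general framework of [3] goes through the Kurdyka–Łojasiewicz inequality and needs a decrease proportional to the squared step length, which exact updates need not provide. Likewise, the unified $O(1/k)$ analysis of [7] treats exact updates separately when block strong convexity is absent.

The contribution of this paper is a simpler proof of all the rates in [12]; we do not claim that linear convergence of AM or PALM is new. There are three simplifications.

1. Inserting the error bound directly into (1.2) gives a contraction, for every $\tau$. Both sequence lemmas become unnecessary.
2. For PALM, we use the convexity of $H$ at the intermediate point $(y^{k+1},z^k)$. No Lipschitz constant for the full gradient or for mixed differences is then needed.
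3. Each iteration of AM or HPALM is at least as good as a PALM iteration with the same intermediate point. These schemes therefore need no estimates of their own.

Besides convexity, the proof uses only the descent lemma and the first-order optimality condition.

## 2. Assumptions and preliminaries

We write $x=(y,z)$ and $\nabla H=(\nabla_yH,\nabla_zH)$. All norms are Euclidean. Let $D=\operatorname{dom}(f)\times\operatorname{dom}(g)$, with $\Phi=+\infty$ outside $D$. For a sequence $\{x^k\}$ in $D$, put

$$\Delta_k:=\Phi(x^k)-\Phi^*.$$

### 2.1. Mathematical preliminaries

We recall two textbook facts (see, e.g., [9]), with their proofs.

**LEMMA 2.1.** *If $\nabla h$ is $L$-Lipschitz on a convex set containing $a$ and $b$, then*

$$h(b)\le h(a)+\langle\nabla h(a),b-a\rangle+\tfrac L2\|b-a\|^2.$$

*Proof.* Integrate $\langle\nabla h(a+t(b-a))-\nabla h(a),b-a\rangle\le Lt\|b-a\|^2$ over $t\in[0,1]$. ∎

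**LEMMA 2.2.** *Let $\psi$ be proper and convex, and let $h$ be convex and differentiable on $\operatorname{dom}(\psi)$. A point $b\in\operatorname{dom}(\psi)$ minimizes $h+\psi$ if and only if*

$$\psi(b)\le\psi(u)+\langle\nabla h(b),u-b\rangle\qquad\text{for all }u\in\operatorname{dom}(\psi).$$

*Proof.* If $b$ is a minimizer, convexity of $\psi$ gives $0\le h(b+t(u-b))-h(b)+t(\psi(u)-\psi(b))$ for $t\in(0,1]$. Divide by $t$ and let $t\downarrow0$. The converse follows from $\langle\nabla h(b),u-b\rangle\le h(u)-h(b)$. ∎

### 2.2. Assumptions and conditions

Our standing assumptions are those of [12].

**A.1:** $f$ and $g$ are closed, proper, and convex. On $D$, the function $H$ is convex and continuously differentiable.

**A.2:** Each level set $\mathcal L_\Phi(x^0)=\{x:\Phi(x)\le\Phi(x^0)\}$, $x^0\in D$, is compact.

**A.3:** For some $L_1>0$ and every $z\in\operatorname{dom}(g)$, the map $\nabla_yH(\cdot,z)$ is $L_1$-Lipschitz on $\operatorname{dom}(f)$.

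**A.4:** For some $L_2>0$ and every $y\in\operatorname{dom}(f)$, the map $\nabla_zH(y,\cdot)$ is $L_2$-Lipschitz on $\operatorname{dom}(g)$.

By A.2, the set $\chi^*$ is nonempty and closed, and the exact subproblems below have solutions. The proofs in Section 3 make no other use of A.2.

The error bound of [12], commonly called quadratic growth, is the following.

**DEFINITION 2.1.** *The function $\Phi$ satisfies the $Q$-Sufficient Descent ($Q$-SD) condition with constant $\nu>0$ if*

$$\nu\operatorname{dist}^2(x,\chi^*)\le\Phi(x)-\Phi^*\qquad\text{for all }x\in Q.\tag{2.1}$$

### 2.3. Schemes

Each scheme starts at some $x^0\in D$ and updates first $y$, then $z$. The *exact* updates are

$$y^{k+1}\in\arg\min_y\ H(y,z^k)+f(y),\tag{2.2a}$$

$$z^{k+1}\in\arg\min_z\ H(y^{k+1},z)+g(z),\tag{2.2b}$$

where any minimizer may be chosen. The *linearized* updates are

$$y^{k+1}=\arg\min_y\ \langle\nabla_yH(y^k,z^k),y-y^k\rangle+\tfrac{\gamma_k}2\|y-y^k\|^2+f(y),\tag{2.3a}$$

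$$z^{k+1}=\arg\min_z\ \langle\nabla_zH(y^{k+1},z^k),z-z^k\rangle+\tfrac{\lambda_k}2\|z-z^k\|^2+g(z).\tag{2.3b}$$

The four schemes combine them as follows.

| Scheme | $y$-update | $z$-update |
|---|---|---|
| AM | exact | exact |
| PALM | linearized | linearized |
| HPALM-I | linearized | exact |
| HPALM-II | exact | linearized |

An exact update has no parameter. By convention, we then set $\gamma_k=L_1$ or $\lambda_k=L_2$, respectively. We assume that

$$\delta:=\inf_k\min\Big\{\gamma_k-\frac{L_1}2,\ \lambda_k-\frac{L_2}2\Big\}>0,\qquad M:=\sup_k\max\{\gamma_k,\lambda_k\}<\infty.\tag{2.4}$$

**REMARK 2.1.** Condition (2.4) covers the parameters of [12]. For AM it holds automatically. For HPALM it says that the constants in the proofs of [12, Lemmas 3.5–3.8] are positive and finite, as required there. For PALM it is weaker than the condition in [12], whose lower threshold is $L_2+(L_1+L_2)/\sqrt2$.

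## 3. Main results

We begin with the abstract theorem. We state it with a general reference point $w^k$ in place of $x^{k+\tau}$, which does not lengthen the proof.

**THEOREM 3.1.** *Let $\Phi$ satisfy the $\mathcal L_\Phi(x^0)$-SD condition with constant $\nu$, and let $\{\Phi(x^k)\}_{k\ge0}$ be nonincreasing. Let $\pi>0$, and let $k_0\ge m\ge0$ be integers. Suppose that for each $k\ge k_0$ there is a point $w^k$ such that*

$$\Phi(w^k)\le\Phi(x^{k-m})\qquad\text{and}\qquad\pi\Delta_{k+1}^2\le\operatorname{dist}^2(w^k,\chi^*)\,(\Delta_k-\Delta_{k+1}).\tag{3.1}$$

*Then*

$$\Delta_{k+1}\le(1+\pi\nu)^{-1/2}\,\Delta_{k-m}\qquad(k\ge k_0).\tag{3.2}$$

*Hence $\Delta_k$ decays geometrically, and in particular $\Delta_k=o(1/k)$.*

*Proof.* Since $w^k\in\mathcal L_\Phi(x^0)$, condition (2.1) gives $\nu\operatorname{dist}^2(w^k,\chi^*)\le\Delta_{k-m}$. Using $0\le\Delta_{k+1}\le\Delta_k\le\Delta_{k-m}$, we get

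$$\pi\nu\,\Delta_{k+1}^2\le\Delta_{k-m}(\Delta_k-\Delta_{k+1})\le\Delta_{k-m}^2-\Delta_{k+1}^2 .$$

This is (3.2), so the gap shrinks by a fixed factor every $m+1$ iterations. ∎

**REMARK 3.1.** Theorem 3.1 contains [12, Theorem 3.1] for every integer $\tau$. Indeed, (1.2) makes the objective values nonincreasing, and it gives (3.1) with $w^k=x^{k+\tau}$ and $m=\max\{0,-\tau\}$. As in the proof in [12], the sequence is understood here to descend from its starting point $x^0$. Proposition A.1 gives the little-o rate even if nothing is assumed about the first finitely many terms.

The result for the algorithms is as follows.

**THEOREM 3.2.** *Assume A.1–A.4, (2.4), and the $\mathcal L_\Phi(x^0)$-SD condition with constant $\nu$. If $\{x^k\}$ is generated by AM, PALM, HPALM-I, or HPALM-II, then*

$$\Phi(x^k)-\Phi^*\le\Big(1+\frac{\nu\delta}{9M^2}\Big)^{-k/2}\big(\Phi(x^0)-\Phi^*\big)=o\Big(\frac1k\Big).$$

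By Theorem 3.1, it suffices to show that each scheme has nonincreasing objective values and satisfies (3.1) with

$$w^k=(y^{k+1},z^k),\qquad k_0=m=0,\qquad\pi=\frac{\delta}{9M^2}.\tag{3.3}$$

We prove this for PALM and then deduce it for the other schemes. Neither step uses the SD condition.

### 3.1. PALM scheme

Like the analyses in [1, 7, 11, 12, 14], the next lemma compares both the decrease and the remaining gap with the step length. The choice of the intermediate point as the place to use convexity is the one made for HPALM-II in [12, Lemma 3.7].

**LEMMA 3.1.** *Let $x=(y,z)\to w=(y^+,z)\to x^+=(y^+,z^+)$ be one PALM iteration from an arbitrary $x\in D$, with parameters $\gamma\in[\frac{L_1}2+\delta,M]$ and $\lambda\in[\frac{L_2}2+\delta,M]$. Then $\Phi(x^+)\le\Phi(w)\le\Phi(x)$ and*

$$\frac{\delta}{9M^2}\big(\Phi(x^+)-\Phi^*\big)^2\le\operatorname{dist}^2(w,\chi^*)\big(\Phi(x)-\Phi(x^+)\big).\tag{3.4}$$

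*Proof.* Put $p=y^+-y$ and $q=z^+-z$, and let $(u,v)\in D$. Lemma 2.2, applied to the two subproblems, gives

$$f(y^+)\le f(u)+\langle\nabla_yH(x)+\gamma p,\ u-y^+\rangle,\tag{3.5}$$

$$g(z^+)\le g(v)+\langle\nabla_zH(w)+\lambda q,\ v-z^+\rangle.\tag{3.6}$$

By A.4 and Lemma 2.1, $H(x^+)\le H(w)+\langle\nabla_zH(w),q\rangle+(\lambda-\delta)\|q\|^2$. Adding this to (3.6) yields

$$H(x^+)+g(z^+)\le H(w)+g(v)+\langle\nabla_zH(w)+\lambda q,\ v-z\rangle-\delta\|q\|^2.\tag{3.7}$$

With $v=z$, this says $\Phi(x^+)\le\Phi(w)-\delta\|q\|^2$. The same argument in the first block, using A.3 and (3.5) with $u=y$, gives $\Phi(w)\le\Phi(x)-\delta\|p\|^2$. This proves the monotonicity claim, as well as

$$\delta\|x^+-x\|^2\le\Phi(x)-\Phi(x^+).\tag{3.8}$$

Now let $(u,v)$ be the point of $\chi^*$ nearest to $w$. Convexity of $H$ gives

$$H(w)\le H(u,v)-\langle\nabla_yH(w),u-y^+\rangle-\langle\nabla_zH(w),v-z\rangle.$$

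Add this to (3.5) and (3.7), and drop the term $-\delta\|q\|^2$. With $e:=\gamma p+\nabla_yH(x)-\nabla_yH(w)$, the result is

$$\Phi(x^+)-\Phi^*\le\big\langle(e,\lambda q),\ (u,v)-w\big\rangle.$$

The points $x$ and $w$ differ only in the first block, so A.3 gives $\|e\|\le(\gamma+L_1)\|p\|\le3M\|p\|$. By the Cauchy–Schwarz inequality,

$$0\le\Phi(x^+)-\Phi^*\le3M\,\|x^+-x\|\operatorname{dist}(w,\chi^*).$$

Squaring and using (3.8) proves (3.4). ∎

### 3.2. AM and HPALM schemes

We use two observations familiar from the analysis of AM [1, 2, 12]. An exact block minimizer is a fixed point of the linearized update, and an exact update is at least as good as a linearized one. Here they let us transfer Lemma 3.1 as a whole to the other schemes.

*Proof of Theorem 3.2.* Fix $k$ and put $w=(y^{k+1},z^k)$. We find a PALM iteration $x\to w\to x^+$, with parameters $\gamma_k,\lambda_k$, such that $\Phi(x)\le\Phi(x^k)$ and $\Phi(x^{k+1})\le\Phi(x^+)$.

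If the $y$-update is linearized, take $x=x^k$. If it is exact, take $x=w$, so that $\Phi(x)\le\Phi(x^k)$. In this case the linearized $y$-update from $w$ returns $w$. Indeed, by Lemma 2.2, its subproblem has the same optimality condition at $y^{k+1}$ as (2.2a).

Let $x^+$ be the result of the linearized $z$-update from $w$. If the scheme's $z$-update is linearized, then $x^{k+1}=x^+$. If it is exact, then $\Phi(x^{k+1})\le\Phi(x^+)$ by (2.2b).

Lemma 3.1 now gives (3.4) and

$$\Phi^*\le\Phi(x^{k+1})\le\Phi(x^+)\le\Phi(w)\le\Phi(x)\le\Phi(x^k).$$

Replacing $x,x^+$ by $x^k,x^{k+1}$ can only decrease the left side of (3.4) and increase its right side. So the objective values are nonincreasing and (3.1) holds with the choices (3.3). Theorem 3.1 completes the proof. ∎

## 4. Conclusion

The little-o theorem of Sun and Cheng follows by substituting the error bound into its hypothesis. Its consequences for AM, PALM, and both HPALM schemes follow from a single PALM estimate. The argument yields geometric rates under the original assumptions, and it allows a wider range of PALM parameters than [12].

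## Appendix A.

For the little-o rate alone, compactness can replace the SD condition. The idea that $\operatorname{dist}(x^k,\chi^*)\to0$ improves $O(1/k)$ to $o(1/k)$ is known for gradient-type methods; see [10], [8], and the references in [8].

**PROPOSITION A.1.** *Assume A.1 and A.2, and let $\{x^k\}\subset D$. Fix $\pi>0$ and an integer $m\ge0$. If $\Delta_{k+1}\le\Delta_k$ and (3.1) hold for all sufficiently large $k$, then $\Delta_k=o(1/k)$. In particular, under A.1–A.4 and (2.4), all four schemes have the rate $o(1/k)$ without the SD condition.*

*Proof.* We consider only large $k$. With $\varepsilon_k=\operatorname{dist}^2(w^k,\chi^*)/\pi$, we have

$$\Delta_{k+1}^2\le\varepsilon_k(\Delta_k-\Delta_{k+1}).\tag{A.1}$$

The points $w^k$ lie in one compact level set, so $\{\varepsilon_k\}$ is bounded. The sequence $\{\Delta_k\}$ converges by monotonicity, and inequality (A.1) shows that its limit is zero. Any cluster point of $\{w^k\}$ lies in the closed set $\mathcal L_\Phi(x^j)$ for every large $j$, and hence in $\chi^*$. Therefore $\varepsilon_k\to0$.

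The arithmetic–geometric mean inequality, applied to (A.1), gives $2\Delta_{k+1}/k\le\Delta_k-\Delta_{k+1}+\varepsilon_k/k^2$. Multiplying by $k(k+1)$, we obtain

$$(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+2\varepsilon_k.$$

Summing from a fixed large index up to $n-1$ and using $\varepsilon_k\to0$ gives $n(n+1)\Delta_n=o(n)$, that is, $\Delta_n=o(1/n)$.

The last assertion follows because Sections 3.1 and 3.2 establish monotonicity and (3.1) without the SD condition. ∎
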